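\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{A Note on the Degree Needed for Uniform Concentration of the Log-likelihood of Grouped Bernoulli Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In community detection, concentration inequalities for a grouped Bernoulli log-likelihood are applied simultaneously to all assignments of $N$ nodes to $K$ classes. We prove a lower bound for the resulting uniform deviation. For large $K\le N$ and any expected number of edges $M$ between $N\log K$ and $N^{3/2}$, we construct a blockmodel with at most $K$ classes in which the deviation is at least of order $\sqrt{MN\log^3K}/\log\log K$. An upper bound that is free of the individual parameters matches this up to the factor $\log\log K$ when $K\le\sqrt N$. In particular, the exponent $3$ in the degree condition $(\log N)^{3+\delta}$ of the uniform convergence theorem of Choi, Wolfe and Airoldi cannot be lowered, even for a correctly specified model. The construction uses differential operators over a finite field.
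\end{abstract}

\section{Introduction}
Let $A_{uv}$, $1\le u<v\le N$, be independent $\textnormal{Ber}(P_{uv})$ variables, regarded as the edges of a network, and let $M=\sum_{u<v}P_{uv}$. An assignment $z\in[K]^N$, where $[K]=\{1,\dots,K\}$, divides the nodes into $K$ classes, some possibly empty. It also groups the pairs of nodes into blocks $(a,b)$, $a\le b$. Write $n_{ab}$ for the number of pairs in a block, and $\hat\theta_{ab}$ and $\bar\theta_{ab}$ for the averages of $A_{uv}$ and $P_{uv}$ over it. All arrays are extended symmetrically. With $h(x)=x\log x+(1-x)\log(1-x)$, the difference between the profile log-likelihood and its population version is
\begin{align*}
\Delta(z)=\sum_{a\le b}n_{ab}\left\{h(\hat\theta_{ab})-h(\bar\theta_{ab})\right\}.
\end{align*}
We ask how large the average degree $2M/N$ must be in order that, whatever the parameters are,
\begin{align}
\max_{z\in[K]^N}|\Delta(z)|=o_P(M). \label{goal}
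\end{align}

The question comes from \cite{zhao2020}, whose inequality for grouped observations was designed to weaken the assumptions under which \eqref{goal} is proved. The link is Lemma 1 of \cite{choi2012}, which states that
\begin{align}
\Delta(z)=D(z)+T(z)-T'(z),\qquad D(z)=\sum_{a\le b}n_{ab}\,\KL(\hat\theta_{ab}\|\bar\theta_{ab})\ge0, \label{identity}
\end{align}
where $\KL$ is the Bernoulli Kullback--Leibler divergence and
\begin{align*}
T(z)=\sum_{u<v}(A_{uv}-P_{uv})\log\bar\theta_{z_uz_v},\qquad
T'(z)=\sum_{u<v}(A_{uv}-P_{uv})\log(1-\bar\theta_{z_uz_v}).
\end{align*}
Empty blocks and blocks with $\bar\theta_{ab}\in\{0,1\}$ contribute zero to all these sums.

We first recall what is known for a single grouping. Theorem 2 of \cite{zhao2020} gives, for fixed $z$ and all $t>0$,
\begin{align*}
\Pp\left(|T(z)|\ge t\right)\le 2\exp\left\{-\frac{t^2}{2\left(\binom N2+t\right)}\right\},
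\end{align*}
with no condition on the parameters. \cite{ren2023} obtained parameter-free Bernstein and Bennett inequalities for the Bernoulli log-likelihood with optimal constants. For variables with $K$ categories, \cite{zhao2022} showed that the average log-likelihood concentrates for all parameter values exactly when the sample size grows faster than $\log^2K$. The grouping in that result is also fixed in advance.

For all groupings at once, Theorem 2 of \cite{choi2012} proves \eqref{goal} under the conditions
\begin{align}
N^{-2}\le P_{uv}\le1-N^{-2},\qquad K=O(N^{1/2}),\qquad M=\omega\left(N(\log N)^{3+\delta}\right)\text{ for some }\delta>0. \label{cwa}
\end{align}
Similar cubic conditions appear in \cite{wolfe2013} and \cite{paul2016}. Two of the logarithms come from bounding the weights $\log\bar\theta_{ab}$, and the third from a union bound over $K^N$ assignments. Both steps look wasteful. Indeed, \citet[Section 3]{choi2012} observed convergence in simulated Erd\H{o}s--R\'enyi networks with $M=N\log^2N$, and suggested that the network can be sparser than their theorem requires. We know of no earlier lower bound that decides whether the third power is needed.

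This note shows that it is needed. If $K\to\infty$, $K\le N$ and
\begin{align*}
N\log K\le M=O\left(\frac{N\log^3K}{(\log\log K)^2}\right),
\end{align*}
then \eqref{goal} fails for a blockmodel with at most $K$ classes, and so does the corresponding statement for $T$ (Theorem \ref{thm:lower}). All parameters of this model lie in $[M/N^2,1/2]$. In the other direction, for $2\le K\le N$, \eqref{goal} holds for arbitrary parameters as soon as $M=\omega(N\log^3K)$ and $M=\omega(K^2)$ (Theorem \ref{thm:upper}). For $K\le\sqrt N$ the required degree is thus determined up to a factor $(\log\log K)^2$. We do not know whether that factor can be removed.

\section{Main Result}\label{sec:main}
\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $K_0$ with the following property. Let $K_0\le K\le N$ and $N\log K\le M\le N^{3/2}$. Then there is a blockmodel $(P_{uv})$ with at most $K$ classes, satisfying $\sum_{u<v}P_{uv}=M$ and $M/N^2\le P_{uv}\le1/2$, such that with probability at least $1-2N^{-1/10}$ some $z\in[K]^N$ has
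\begin{align}
\min\{T(z),\Delta(z)\}\ge c\,\frac{\sqrt{MN\log^3K}}{\log\log K}. \label{lower}
\end{align}
\end{theorem}

The class label of a node has room to record about $\log K$ signs of the noise in its edges. We want each of these signs to change the weight $\log\bar\theta_{ab}$ of the corresponding edges by nearly $\log K$. The difficulty is that the weights cannot be prescribed, because $\bar\theta_{ab}$ is an average over all the nodes that receive the label. The following proposition supplies partitions whose averages behave as required.

\begin{proposition}\label{prop}
There is an absolute constant $c_0>0$ such that, for every sufficiently large integer $m$, one can find a set $\Omega$ with $|\Omega|\le e^{2m}$, partitions $\Pi_j$ $(j\in[m])$ and $\Pi^\sigma$ $(\sigma\in\{0,1\}^m)$ of $\Omega$, and numbers $Y,\gamma_0,\gamma_1>0$ with these properties:
\begin{enumerate}
\item[(a)] each $\Pi_j$ consists of $Y$ cells of equal size;
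\item[(b)] if a cell $B\in\Pi_j$ meets a cell $W\in\Pi^\sigma$, then $|B\cap W|=\gamma_{\sigma_j}|W|$;
\item[(c)] $\log(\gamma_1/\gamma_0)\ge c_0\,m/\log m$.
\end{enumerate}
\end{proposition}

We deduce the theorem first and prove the proposition afterwards.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Throughout, $K_0$ is taken large enough, so that $K$ and $N$ are both large. Apply Proposition \ref{prop} with $m=\lfloor(\log K)/20\rfloor$. Then $Y\le|\Omega|\le N^{1/10}$. Summing (b) over the cells $B$ that meet a given $W$, with $\sigma_j=0$, shows that $Y\gamma_0\ge1$.

\medskip\noindent\emph{The model.}
Take $R=\lfloor N/(2|\Omega|)\rfloor$ \emph{left} nodes of each type $\omega\in\Omega$. Take $R'=\lfloor N/(2mY)\rfloor$ \emph{right} nodes of each type $(j,B)$, where $j\in[m]$ and $B\in\Pi_j$. Each side has between $N/4$ and $N/2$ nodes. The remaining nodes form one further type.

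Call a pair \emph{marked} if it joins a left node of type $\omega$ to a right node of type $(j,B)$ with $\omega\in B$. Put $J=mR|\Omega|$. There are $JR'$ marked pairs, and
\begin{align*}
\frac{Nm}4\le J\le\frac{Nm}2,\qquad \frac{N^2}{16Y}\le JR'\le\frac{N^2}{4Y}.
\end{align*}
Give unmarked pairs the parameter $\rho_0=M/N^2$ and marked pairs the parameter $\rho=\rho_0+\rho_1$, where $\rho_1$ is defined by
\begin{align*}
\rho_1JR'=M-\binom N2\rho_0\in[M/2,M].
\end{align*}
The parameters sum to $M$ and depend only on the types, of which there are at most $|\Omega|+mY+1\le K$. Moreover,
\begin{align}
2Y\rho_0\le\rho_1\le16Y\rho_0,\qquad \frac1N\le\rho_0\le\rho\le17N^{1/10-1/2}\le\frac12. \label{rho}
\end{align}

For a left node $u$ and $j\in[m]$, let $\xi_{uj}$ be the sum of $A_{uv}-\rho$ over the $R'$ marked pairs $\{u,v\}$ in which the type of $v$ has first entry $j$. These $J$ variables are independent, identically distributed, centered binomial variables. Their common variance $\nu=R'\rho(1-\rho)$ satisfies
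\begin{align}
\frac M4\le J\nu\le M,\qquad \nu\ge\frac{M}{2Nm}\ge1. \label{nu}
\end{align}

\medskip\noindent\emph{The assignment.}
Define the \emph{pattern} $\sigma(u)\in\{0,1\}^m$ of a left node by $\sigma_j(u)=1\{\xi_{uj}>0\}$. Let $R_{\omega\sigma}$ be the number of left nodes with type $\omega$ and pattern $\sigma$, and let $R_\sigma=\min_\omega R_{\omega\sigma}$. For each $(\omega,\sigma)$, call the first $R_\sigma$ of these nodes \emph{retained} and the others \emph{discarded}.

Assign a retained node $u$ to the class $(\sigma(u),W)$, where $W$ is the cell of $\Pi^{\sigma(u)}$ containing its type. Classify all other nodes by their types. This assignment $z$ uses at most $2^m|\Omega|+|\Omega|+mY+1\le e^{3m}\le K$ classes. It depends only on the variables $A_{uv}$ of marked pairs.

The class $(\sigma,W)$ contains exactly $R_\sigma$ nodes of each type in $W$. If it is nonempty, the proportion of marked pairs in its block with the class $(j,B)$ is therefore $|B\cap W|/|W|$. By (b), on every pair that occurs in $\xi_{uj}$,
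\begin{align*}
\bar\theta_{z_uz_v}=\begin{cases}\theta_{\sigma_j(u)}&\text{if $u$ is retained},\\ \rho&\text{if $u$ is discarded},\end{cases}
\qquad\text{where }\theta_0=\rho_0+\rho_1\gamma_0,\quad\theta_1=\rho_0+\rho_1\gamma_1.
\end{align*}
From \eqref{rho} and $Y\gamma_0\ge1$ we get $\rho_1\gamma_0\ge2\rho_0$, and hence $\theta_1/\theta_0\ge\frac23\gamma_1/\gamma_0$.

\medskip\noindent\emph{The deviation.}
Let $g(x)$ be either $\log x$ or $\log\{x/(1-x)\}$, and put $S=\sum_{u<v}(A_{uv}-P_{uv})g(\bar\theta_{z_uz_v})$. In the first case $S=T(z)$, and in the second $S\le\Delta(z)$ by \eqref{identity}. All block averages lie in $[1/N,1/2]$, where $-\log N\le g\le0$. In both cases,
\begin{align}
\kappa:=g(\theta_1)-g(\theta_0)\ge\log\frac{\theta_1}{\theta_0}\ge\frac{c_0m}{\log m}-1. \label{kappa}
\end{align}
Writing $\xi^+=\max(\xi,0)$, we have $S=\kappa S_1+S_2+S_3+S_4$ with
\begin{align*}
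S_1&=\sum_{u\text{ left}}\sum_j\xi_{uj}^+, &
S_2&=g(\theta_0)\sum_{u\text{ left}}\sum_j\xi_{uj},\\
S_3&=\sum_{\{u,v\}\text{ unmarked}}(A_{uv}-P_{uv})g(\bar\theta_{z_uz_v}), &
S_4&=\sum_{u\text{ discarded}}\sum_j\xi_{uj}\left\{g(\rho)-g(\theta_{\sigma_j(u)})\right\}.
\end{align*}

A centered binomial variable $\xi$ of variance $\nu$ has $\E\xi^4\le3\nu^2+\nu$, which is at most $4\nu^2$ here. H\"older's inequality gives
\begin{align*}
\E\xi^+=\frac12\E|\xi|\ge\frac{\nu^{3/2}}{2(\E\xi^4)^{1/2}}\ge\frac{\sqrt\nu}4.
\end{align*}
By \eqref{nu}, $\E S_1\ge\sqrt{MNm}/16$ and $\textnormal{Var}(S_1)\le M$. Chebyshev's inequality shows that $S_1\ge\sqrt{MNm}/32$ except with probability $O(1/N)$.

Next, $\E S_2^2\le M\log^2N$. Conditioning on the marked pairs fixes the weights in $S_3$, so also $\E S_3^2\le M\log^2N$. Thus $|S_2|$ and $|S_3|$ are at most $\sqrt{MN}$ except with probability $O(\log^2N/N)$.

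Finally, the patterns are independent and identically distributed, so $\E R_{\omega\sigma}$ does not depend on $\omega$. By Hoeffding's inequality, every $R_{\omega\sigma}$ is within $N^{3/5}$ of its mean except with probability at most $2e^{3m}\exp(-2N^{1/5})$. On this event at most $2e^{3m}N^{3/5}\le2N^{3/4}$ nodes are discarded. By Markov's inequality, $\sum_{u,j}\xi_{uj}^2\le MN^{1/10}$ except with probability at most $N^{-1/10}$. The Cauchy--Schwarz inequality then yields
\begin{align*}
|S_4|\le(\log N)\sqrt{2mN^{3/4}\cdot MN^{1/10}}\le\sqrt{MN}.
\end{align*}

With probability at least $1-2N^{-1/10}$, all these estimates hold for both choices of $g$. Together with \eqref{kappa} they give
\begin{align*}
S\ge\left(\frac{c_0m}{\log m}-1\right)\frac{\sqrt{MNm}}{32}-3\sqrt{MN},
\end{align*}
and \eqref{lower} follows from the choice of $m$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
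Put $\mu_d=(32d)^{2d}$, and let $d$ be the integer with $\mu_{d-1}<m\le\mu_d$. It is large when $m$ is large. Choose a prime $p$ with $256d^2<p\le512d^2$, and set
\begin{align*}
q=128d,\qquad k=(2d-1)(q-1),\qquad s=\lceil d/\log_2q\rceil.
\end{align*}
Then $k+s\le(2d-1)q<p$. We regard $[q]$ as a subset of $\F_p$.

Consider the vectors $y\in\F_p^{2d}$ with $y_1=1$ and $y_2,\dots,y_{2d}\in[q]$. Each is within Hamming distance $s-1$ of at most $2^{2d-1}q^{s-1}\le2^{3d-1}$ of them. Since
\begin{align*}
\frac{q^{2d-1}}{2^{3d-1}}=\frac{2^{d-6}}d\,\mu_d\ge m,
\end{align*}
we can greedily select such vectors $y^{(1)},\dots,y^{(m)}$ with pairwise distances at least $s$.

\medskip\noindent\emph{The operators.}
Let $H=\F_p[x_1,\dots,x_d]/(x_1^p,\dots,x_d^p)$, a vector space of dimension $p^d$. For $r\in[d]$, let $e_r$ be multiplication by $x_r$ and let $e_{d+r}=\partial/\partial x_r$. The derivative is well defined on $H$ because the characteristic is $p$. Writing $[F,G]=FG-GF$, we have $[e_{d+r},e_r]=I$, and all other pairs of these operators commute. Define
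\begin{align*}
L_j=\sum_{r=1}^d\left(y^{(j)}_re_{d+r}-y^{(j)}_{d+r}e_r\right),\qquad
Q_i=\prod_{r=2}^{2d}\ \prod_{a\in[q]\setminus\{y^{(i)}_r\}}(e_r-ae_1),
\end{align*}
where the $k$ factors of $Q_i$ are taken in any fixed order. Then
\begin{align}
[L_j,e_r]=y_r^{(j)}I\qquad\text{for }r=1,\dots,2d. \label{comm}
\end{align}
We claim that
\begin{align}
&\dim\ker L_j^t=tp^{d-1}\quad\text{for }0\le t\le p, \label{dim}\\
&L_j^kQ_if=0\quad\text{if }i\ne j\text{ and }f\in\ker L_j^s, \label{off}\\
&L_j^kQ_jf\ne0\quad\text{if }0\ne f\in\ker L_j^s. \label{on}
\end{align}

Fix $j$ and write $L=L_j$. By \eqref{comm}, $[L^p,e_r]=p\,y_r^{(j)}L^{p-1}=0$ for all $r$. Hence $L^p$ is multiplication by the polynomial $L^p(1)$, and all partial derivatives of this polynomial vanish. As all its exponents are smaller than $p$, it is a constant. But $L$ reverses the parity of degrees and $p$ is odd, so $L^p(1)$ contains only monomials of odd degree. Therefore $L^p=0$.

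Since $[L,e_1]=I$, every $f\in\ker L$ satisfies $L^te_1^tf=t!\,f$. For $t<p$ it follows that $L^t$ maps $\ker L^{t+1}$ onto $\ker L$, with kernel $\ker L^t$. Thus $\dim\ker L^t=t\dim\ker L$ for $t\le p$. The case $t=p$ gives $\dim\ker L=p^{d-1}$, which proves \eqref{dim}.

For the other two claims, let $\delta(F)=[L,F]$. This is a derivation, and induction on $n$ gives
\begin{align}
L^nF=\sum_{t=0}^n\binom nt\delta^t(F)L^{n-t}. \label{binom}
\end{align}
By \eqref{comm}, $\delta$ sends the factor $e_r-ae_1$ to the scalar $y_r^{(j)}-a$, and it sends scalars to zero. By Leibniz's rule, $\delta^t(Q_i)$ is $t!$ times the sum of all products obtained from $Q_i$ by replacing $t$ of its factors by their scalars.

If $i\ne j$, one scalar vanishes for each coordinate in which $y^{(i)}$ and $y^{(j)}$ differ. At least $s$ scalars vanish, so $\delta^t(Q_i)=0$ for $t>k-s$. For $t\le k-s$ and $f\in\ker L^s$ we have $L^{k-t}f=0$. Thus \eqref{binom} with $n=k$ proves \eqref{off}.

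If $i=j$, no scalar vanishes. Since $k<p$, we get $\delta^k(Q_j)=\tau I$ with $\tau\ne0$, while $\delta^t(Q_j)=0$ for $t>k$. Given $0\ne f\in\ker L^s$, let $r<s$ be the largest integer with $L^rf\ne0$. In \eqref{binom} with $n=k+r$, only the term $t=k$ survives on $f$:
\begin{align*}
L^{k+r}Q_jf=\binom{k+r}k\tau\,L^rf.
\end{align*}
This is nonzero because $k+r<p$, and \eqref{on} follows.

\medskip\noindent\emph{The partitions.}
For $\sigma\in\{0,1\}^m$ put $Q^\sigma=\sum_{i:\sigma_i=0}Q_i$. Partition $H\times H$ into the cosets of the subspaces
\begin{align*}
B_j=\ker L_j^s\times\ker L_j^k\qquad\text{and}\qquad W^\sigma=\{(f,Q^\sigma f):f\in H\},
\end{align*}
respectively. By \eqref{dim}, all the $B_j$ have the same size, so (a) holds. The intersection $B_j\cap W^\sigma$ is isomorphic to $\{f\in\ker L_j^s:L_j^kQ^\sigma f=0\}$. By \eqref{off} and \eqref{on}, this space is $\ker L_j^s$ if $\sigma_j=1$ and $\{0\}$ if $\sigma_j=0$. Two cosets that meet do so in a coset of the intersection. Hence (b) holds with the proportions $|H|^{s/p-1}$ and $|H|^{-1}$.

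It remains to adjust the size. Since $\mu_d/\mu_{d-1}\le(32ed)^2$, for large $d$ we have
\begin{align*}
\log|H|=p^d\log p\le2^{-d}\mu_d\log(512d^2)\le\mu_{d-1}<m.
\end{align*}
So $n=\lfloor m/\log|H|\rfloor$ satisfies $m/2\le n\log|H|\le m$. Take $\Omega=(H\times H)^n$, with the $n$-fold products of the above partitions. Then $|\Omega|\le e^{2m}$, properties (a) and (b) are preserved, and
\begin{align*}
\log\frac{\gamma_1}{\gamma_0}=\frac sp\,n\log|H|\ge\frac{m}{1024\,d\log_2(128d)}.
\end{align*}
This gives (c), because $\log m>\log\mu_{d-1}=2(d-1)\log\{32(d-1)\}$.
\end{proof}

\begin{remark}
Properties \eqref{off} and \eqref{on} are a linear analogue of a graph made of many large induced matchings \citep{ruzsa1978}. In the classical example with $n$ vertices and order $n$ matchings, each matching covers a fraction $\exp\{-O(\sqrt{\log n})\}$ of the vertices. Here there are more operators $Q_i$ than dimensions, and the corresponding fraction $s/p$ is of order $1/\log m$. The gain comes from using derivatives as well as multiplications, so that $2d$ variables act on a space of dimension only $p^d$. The space $H$ is the standard module of the Weyl algebra in characteristic $p$. Isolating a leading coefficient by repeated differentiation along a direction is an idea familiar from Reed--Muller codes.
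\end{remark}

\begin{remark}
Proposition \ref{prop} was suggested by the cryptographic problem of conditional disclosure of secrets \citep{gertner2000}, with one party holding $\sigma$ and the other holding $j$. For that problem, \cite{liu2017} achieve communication $m^{o(1)}$ for a one-bit secret, and \cite{applebaum2018} achieve a constant rate for secrets of length at least exponential in $m$. Our application needs a high rate with total length only $O(m)$. The use of two widely separated values of the log-probability goes back to the lower bound for a fixed grouping in \citet[Theorem 6]{zhao2022}.
\end{remark}

We now return to the conditions \eqref{cwa}.

\begin{corollary}\label{cor:cwa}
Let $K=\lfloor N^{1/2}\rfloor$ and $N\log N\le M=o\left(N\log^3N/(\log\log N)^2\right)$. For large $N$ there are blockmodels with at most $K$ classes and $M$ expected edges that satisfy the first two conditions in \eqref{cwa} and for which $\max_z\Delta(z)/M\to\infty$ in probability. In particular, the number $3$ in \eqref{cwa} cannot be replaced by any smaller number.
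\end{corollary}
\begin{proof}
Theorem \ref{thm:lower} applies, and the right side of \eqref{lower} divided by $M$ tends to infinity.
\end{proof}

The corollary concerns the uniform statement \eqref{goal}. The assignment we construct need not maximize the likelihood, and we make no claim that the maximum likelihood estimator is inconsistent.

\section{Upper Bound for Arbitrary Parameters}
We next show that no choice of parameters is much worse than the one in Section \ref{sec:main}. The proof follows the union bound of \cite{choi2012}. It also uses the observation of \cite{zhao2020,zhao2022} that a large logarithmic weight is offset by the small probability attached to it. The additional step is to separate the class sizes from the weights, which replaces $\log N$ by $\log K$.

\begin{theorem}\label{thm:upper}
Let $2\le K\le N$, and let $P_{uv}\in[0,1]$ be arbitrary with $M\ge N\log K$. Then, for an absolute constant $C$,
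\begin{align*}
\E\max_z|T(z)|\le C\sqrt{MN\log^3K},\qquad
\E\max_z|\Delta(z)|\le C\left(\sqrt{MN\log^3K}+K^2\right).
\end{align*}
\end{theorem}
\begin{proof}
The value of $C$ may change from line to line. Put $\lambda=\frac14\sqrt{N/(M\log K)}$, so that $\lambda\le1/(4\log K)<1/2$. For deterministic weights $\beta_{uv}$, the inequalities $1+x\le e^x$ and $e^x-1-x\le x^2e^{|x|}/2$ give
\begin{align}
\log\E\exp\left\{\pm\lambda\sum_{u<v}(A_{uv}-P_{uv})\beta_{uv}\right\}\le\frac{\lambda^2}2\sum_{u<v}P_{uv}\beta_{uv}^2e^{\lambda|\beta_{uv}|}. \label{mgf}
\end{align}
If variables $X(z)$ satisfy $\log\E e^{\pm\lambda X(z)}\le C\lambda^2M\log^2K$ for every $z$, then by Jensen's inequality
\begin{align}
\E\max_z|X(z)|\le\frac{\log(2K^N)}\lambda+C\lambda M\log^2K\le C\sqrt{MN\log^3K}. \label{max}
\end{align}

We also need a bound for a probability vector $(\pi_i)$ with at most $K^2$ positive entries. Let $Z$ equal $\log(4/\pi_i)$ with probability $\pi_i$. Then $\Pp(Z>t)\le4K^2e^{-t}\le K^4e^{-t}$, so $Z$ is stochastically dominated by $4\log K$ plus a standard exponential variable. Therefore
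\begin{align}
\sum_{i:\pi_i>0}\pi_i\log^2(4/\pi_i)\,(4/\pi_i)^\lambda\le e\int_0^\infty(4\log K+t)^2e^{-t/2}\,dt\le C\log^2K. \label{entropy}
\end{align}

Fix $z$, and let $N_a$ be the size of class $a$. The numbers $\pi_{ab}=n_{ab}\bar\theta_{ab}/M$, $a\le b$, form a probability vector. When $\pi_{ab}>0$,
\begin{align*}
\log\bar\theta_{ab}=\alpha_{ab}+\log\frac M{N^2}+w_a+w_b,\qquad
\alpha_{ab}=\log\frac{\pi_{ab}N_aN_b}{n_{ab}},\quad w_a=\log\frac N{N_a}.
\end{align*}
Here $|\alpha_{ab}|\le\log(4/\pi_{ab})$, since $1\le N_aN_b/n_{ab}\le4$. Put $\alpha_{ab}=0$ on the other blocks, where $A_{uv}=P_{uv}=0$. With $\eta_u=\sum_{v\ne u}(A_{uv}-P_{uv})$,
\begin{align*}
T(z)=\sum_{u<v}(A_{uv}-P_{uv})\alpha_{z_uz_v}+\log\frac M{N^2}\sum_{u<v}(A_{uv}-P_{uv})+\sum_u\eta_uw_{z_u}.
\end{align*}
By \eqref{mgf} and \eqref{entropy}, the bound \eqref{max} applies to the first term. The second term does not depend on $z$, and its expected absolute value is at most $2\sqrt M\log N\le2\sqrt{MN}$. For the third, \eqref{entropy} applied to $(N_a/N)$ gives $\sum_uw_{z_u}^2\le CN\log^2K$ for every $z$, while $\E\sum_u\eta_u^2\le2M$. By the Cauchy--Schwarz inequality, its contribution is at most $C\sqrt{MN}\log K$. This proves the bound for $T$.

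For $T'$, consider first the blocks with $\bar\theta_{ab}\le1/2$. Their weights are at most $\log2$ in absolute value, so they contribute at most $\lambda^2M$ to the right side of \eqref{mgf}. The other blocks contain at most $2M$ pairs in total, and on them we apply \eqref{mgf} to the variables $1-A_{uv}$. With $x=1-\bar\theta_{ab}$, such a block contributes
\begin{align*}
\frac{\lambda^2}2n_{ab}\,x^{1-\lambda}\log^2x\le\frac{\lambda^2}2n_{ab}\,x^{1/2}\log^2x\le\frac32\lambda^2n_{ab}.
\end{align*}
Hence $\log\E e^{\pm\lambda T'(z)}\le4\lambda^2M$, and \eqref{max} applies to $T'$ too.

Lastly, Theorem 1 of \cite{hoeffding1963}, applied to both tails of $\hat\theta_{ab}$, gives $\Pp\{n_{ab}\KL(\hat\theta_{ab}\|\bar\theta_{ab})\ge t\}\le2e^{-t}$. Integrating this bound yields $\E\exp\{n_{ab}\KL(\hat\theta_{ab}\|\bar\theta_{ab})/2\}\le3$. The blocks are independent, so $\E e^{D(z)/2}\le3^{K^2}$ and
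\begin{align*}
\E\max_zD(z)\le2N\log K+2K^2\log3.
\end{align*}
Since $N\log K\le C\sqrt{MN\log^3K}$, the bound for $\Delta$ follows from \eqref{identity}.
\end{proof}

\begin{remark}
If all $P_{uv}$ equal the same number in $[N^{-2},1/2]$, then $T$ and $T'$ do not depend on $z$. The last step of the proof then gives $\E\max_z|\Delta(z)|=O(N\log K+K^2+\sqrt M\log N)$. This explains why the cubic condition was not visible in the Erd\H{o}s--R\'enyi simulations of \cite{choi2012}.
\end{remark}

The term $K^2$ is also necessary, and the two theorems combine into an estimate of the worst case.

\begin{corollary}
There are absolute constants $c,C,K_0>0$ such that, for $K_0\le K\le N$ and $\max\{N\log K,K^2\}\le M\le N^{3/2}$,
\begin{align*}
c\left(\frac{\sqrt{MN\log^3K}}{\log\log K}+K^2\right)\le\sup_P\,\E\max_z|\Delta(z)|\le C\left(\sqrt{MN\log^3K}+K^2\right),
\end{align*}
where the supremum is over all parameters with $\sum_{u<v}P_{uv}=M$.
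\end{corollary}
\begin{proof}
In view of Theorems \ref{thm:lower} and \ref{thm:upper}, only the lower bound $cK^2$ remains. Let all parameters equal $\rho=M/\binom N2\le1/2$, and fix $z$ with all classes of size at least $N/(2K)$. Then $\E\Delta(z)=\E D(z)$.

The edge count of a block with $a<b$ has mean $\mu\ge M/(2K^2)\ge1/2$ and variance $\nu\ge\mu/2\ge1/4$. Its centered version $\xi$ has $\E\xi^4\le3\nu^2+\nu\le7\nu^2$. By the Paley--Zygmund inequality, $\xi^2\ge\nu/2$ with probability at least $1/28$. On this event $\mu\le4\xi^2$ and $|\xi|\le3\xi^2$, so the inequality $\KL(x\|y)\ge(x-y)^2/\{2\max(x,y)\}$ gives
\begin{align*}
n_{ab}\KL(\hat\theta_{ab}\|\rho)\ge\frac{\xi^2}{2(\mu+|\xi|)}\ge\frac1{14}.
\end{align*}
Summing over the $\binom K2$ such blocks completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Applebaum and Arkis(2018)]{applebaum2018}
Applebaum, B. and Arkis, B. (2018).
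On the power of amortization in secret sharing: $d$-uniform secret sharing and CDS with constant information rate.
In \emph{Theory of Cryptography (TCC 2018)}. Springer.

\bibitem[Choi et~al.(2012)]{choi2012}
Choi, D.~S., Wolfe, P.~J. and Airoldi, E.~M. (2012).
Stochastic blockmodels with a growing number of classes.
\emph{Biometrika}, 99, 273--284. arXiv:1011.4644.

\bibitem[Gertner et~al.(2000)]{gertner2000}
Gertner, Y., Ishai, Y., Kushilevitz, E. and Malkin, T. (2000).
Protecting data privacy in private information retrieval schemes.
\emph{Journal of Computer and System Sciences}, 60, 592--629.

\bibitem[Hoeffding(1963)]{hoeffding1963}
Hoeffding, W. (1963).
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58, 13--30.

\bibitem[Liu et~al.(2017)]{liu2017}
Liu, T., Vaikuntanathan, V. and Wee, H. (2017).
Conditional disclosure of secrets via non-linear reconstruction.
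In \emph{Advances in Cryptology (CRYPTO 2017)}. Springer.

\bibitem[Paul and Chen(2016)]{paul2016}
Paul, S. and Chen, Y. (2016).
Consistent community detection in multi-relational data through restricted multi-layer stochastic blockmodel.
\emph{Electronic Journal of Statistics}, 10, 3807--3870.

\bibitem[Ren(2023)]{ren2023}
Ren, Z. (2023).
Optimal distribution-free concentration for the log-likelihood function of Bernoulli variables.
\emph{Journal of Inequalities and Applications}, 2023, article 81.

\bibitem[Ruzsa and Szemer\'edi(1978)]{ruzsa1978}
Ruzsa, I.~Z. and Szemer\'edi, E. (1978).
Triple systems with no six points carrying three triangles.
\emph{Colloquia Mathematica Societatis J\'anos Bolyai}, 18, 939--945.

\bibitem[Wolfe and Olhede(2013)]{wolfe2013}
Wolfe, P.~J. and Olhede, S.~C. (2013).
Nonparametric graphon estimation. arXiv:1309.5936.

\bibitem[Zhao(2020)]{zhao2020}
Zhao, Y. (2020).
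A note on new Bernstein-type inequalities for the log-likelihood function of Bernoulli variables.
\emph{Statistics \& Probability Letters}, 163, 108779. arXiv:1909.00250.

\bibitem[Zhao(2022)]{zhao2022}
Zhao, Y. (2022).
An optimal uniform concentration inequality for discrete entropies on finite alphabets in the high-dimensional setting.
\emph{Bernoulli}, 28, 1892--1911. arXiv:2007.04547.

\end{thebibliography}

\end{document}
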